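# Prime Divisors and the Convergence Speed of Multisplitting in Interval Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval branch-and-bound method may cut a longest edge of the current box into $s$ equal parts instead of two. The known worst case bounds have the same order for every $s$. We ask how the actual order on a given problem varies with $s$. For isotone, $\alpha$-convergent inclusion functions that are semialgebraic with algebraic coefficients, the Moore-Skelboe algorithm reaches accuracy $\varepsilon$ in $\varepsilon^{-\kappa(s)+o(1)}$ iterations, and we determine exactly which functions $\kappa$ occur. They take nonnegative rational values, depend only on which primes of a finite set divide $s$, and do not increase when a prime is added. For natural interval extensions of polynomials written with $+,-,\times$ we obtain a narrower classification. There the optimal $s$ are the multiples of one squarefree number, and bisection or trisection is a worst choice. No fixed $s$ is optimal for all problems, but cutting into $l+2$ parts on level $l$ attains the best of these exponents on every problem of the class.

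**Key words:** Branch-and-bound method; Global optimization; Interval arithmetic; Multisplitting; Diophantine approximation

## 1. Introduction

We consider the problem
$$\min_{x\in X} f(x),\qquad X=[0,1]^n, \tag{1}$$
where $f$ is continuous, and denote the minimum by $f^*$. An inclusion function $F$ assigns to each box $Y=Y_1\times\dots\times Y_n\subseteq X$ an interval $F(Y)\supseteq f(Y)$. We write lb and ub for the endpoints of an interval, and $w(Y)$ for the length of a longest edge. The function $F$ is *isotone* if $Y\subseteq Z$ implies $F(Y)\subseteq F(Z)$. It is *$\alpha$-convergent* if $w(F(Y))-w(f(Y))\le c\,w(Y)^\alpha$ with constants $c,\alpha>0$. All arithmetic is exact. The field of real algebraic numbers is $\mathbb A$, and $[n]=\{1,\dots,n\}$.

DEFINITION 1. The problem $(f,F)$ is *algebraic* if $F$ is isotone and $\alpha$-convergent, and $\mathrm{lb}F$, $\mathrm{ub}F$ are semialgebraic functions of the endpoints of $Y$, defined over $\mathbb A$.

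For example, the natural interval extension of any formula built from algebraic constants, $+,-,\times$, $|\cdot|$ and $\max$ gives an algebraic problem with $\alpha=1$. Since $F$ is exact on points, $f^*\in\mathbb A$ for every algebraic problem.

### 1.1. THE MULTISPLITTING ALGORITHM

Fix an integer $s\ge2$. The Moore-Skelboe algorithm with $s$-splitting runs as follows.

Step 1. Put $X$ on the list $L$.

Step 2. Remove from $L$ a box with the least value of $\mathrm{lb}F$.

Step 3. Cut a longest edge of this box into $s$ equal parts, put the $s$ subboxes on $L$, and go to Step 2.

Let $k_s(\varepsilon)$ be the number of iterations completed when $\min_{Y\in L}\mathrm{lb}F(Y)\ge f^*-\varepsilon$ first holds. They require $1+sk_s(\varepsilon)$ evaluations of $F$. By isotonicity, the boxes split up to that moment are exactly the boxes of the subdivision tree that belong to
$$S_\varepsilon=\{Y:\ \mathrm{lb}F(Y)<f^*-\varepsilon\}. \tag{2}$$
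The cubes of side $s^{-l}$ in $X$ with vertices in $s^{-l}\mathbb Z^n$ are the *grid cubes of level $l$*. It takes $(s^n-1)/(s-1)$ splits to divide one of them into cubes of the next level. Hence, if $N_s(\varepsilon)$ is the number of grid cubes of all levels in $S_\varepsilon$,
$$N_s(\varepsilon)\le k_s(\varepsilon)\le \frac{s^n-1}{s-1}\,N_s(\varepsilon). \tag{3}$$
We call
$$\kappa(s)=\lim_{\varepsilon\to0}\frac{\log(1+k_s(\varepsilon))}{\log(1/\varepsilon)}$$
the *convergence exponent*, provided that the limit exists.

### 1.2. EARLIER RESULTS

For bisection, the error after $k$ iterations is $O(k^{-\alpha/n})$ [6]. Csallner, Csendes and Markót [7] introduced the level analysis of multisplitting and proved the bound $O(s^{\alpha(n-1)/n}k^{-\alpha/n})$ for Hansen's selection rule. In this bound $s$ affects only the constant. They left the Moore-Skelboe rule aside. They also observed numerically that the proportion $\eta$ of boxes surviving a level tends to stabilize, and took a bound on $\eta$ as a hypothesis. Multisection was compared with bisection experimentally in [2, 4]. For root finding, the constant factor was optimized over $s$ in [13].

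Estimates for individual problems come from studies of the cluster effect [9, 11, 17], which use $\alpha$ and the growth of $f$ near its minimizers. For Lipschitz bounds the complexity is given, up to a logarithm, by an integral that does not involve the partition [1]. In black-box optimization the near-optimality dimension is defined relative to a partition [10], and it can be lowered by changing the cutting directions [16]. It is also known that cutting through a minimizer can make a branch-and-bound method finite [15]. To our knowledge, the exponent has not been studied as a function of $s$.

### 1.3. THE ROLE OF THE NUMBER OF PARTS

Interval multiplication gives $\mathrm{lb}(U\cdot U)=-ab$ for $U=[-a,b]$ with $a,b>0$. It gives the exact range of the square if $0$ is not interior to $U$. Consider the natural extension of
$$f(x)=(3x_1-1)\cdot(3x_1-1)+x_2^4 ,$$
which is 2-convergent. Trisection proves $f^*=0$ within four iterations. Under bisection, the first term has lower bound $-2\delta^2$ on the interval of length $\delta$ that contains $1/3$. Hence $k_2(\varepsilon)$ is of order $\varepsilon^{-1/4}$.

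So $s$ can change the exponent, and we ask: *which functions $s\mapsto\kappa(s)$ are possible?* For algebraic problems the answer is as follows.

* The exponent exists, is rational, and depends only on the prime divisors of $s$. Additional primes never increase it, and only finitely many matter (Theorem 1). Thus 4-splitting always has the exponent of bisection, and 6-splitting is never worse in exponent than bisection or trisection.
* When the dimension is unrestricted, there are no other constraints (Theorem 2). In dimension $n$, two exponents can differ only if both are at most $(n-1)/\alpha$ (Theorem 3).
* For natural extensions of formulas in $+,-,\times$, the primes act separately, and the possible functions are again determined exactly (Theorem 4).
* One sequence of splitting numbers, independent of the problem, attains $\min_s\kappa(s)$ (Theorem 5).

Section 3.4 shows that neither isotonicity nor the algebraic coefficients can be omitted. Section 4 treats the survival rate $\eta$.

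## 2. The Convergence Exponent

Only three properties of the sets (2) are needed in this section.

DEFINITION 2. A family $(S_\varepsilon)_{0<\varepsilon<1}$ of sets of subboxes of $X$ is *admissible* if

(i) the relation $Y\in S_\varepsilon$ is semialgebraic over $\mathbb A$;

(ii) $Y\in S_t$, $Y\subseteq Y'\subseteq X$ and $\varepsilon\le t$ imply $Y'\in S_\varepsilon$;

(iii) there are $c_0,\alpha>0$ such that $w(Y)\ge c_0\varepsilon^{1/\alpha}$ for all $Y\in S_\varepsilon$.

For an algebraic problem the family (2) is admissible, because $\mathrm{lb}F(Y)\ge f^*-c\,w(Y)^\alpha$. We fix an admissible family and let $N_s(\varepsilon)$ count its grid cubes.

### 2.1. SEMIALGEBRAIC AND ARITHMETIC TOOLS

We use the following standard facts [3, 8].

(S1) Sets and functions defined by first order formulas from semialgebraic data are semialgebraic, over $\mathbb A$ if the data are. From a semialgebraic family of nonempty sets, elements can be chosen semialgebraically.

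(S2) The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components.

(S3) A semialgebraic function $g(t)$ either vanishes for small $t>0$ or has a convergent Puiseux expansion. In the latter case $g(t)\sim ct^\beta$ with $c\neq0$ and $\beta\in\mathbb Q$, and $g'(t)\sim c\beta t^{\beta-1}$ if $\beta\ne0$. Only finitely many $\beta$ occur in a semialgebraic family, since its members satisfy polynomial equations of bounded degree.

(S4) A set that is semialgebraic over $\mathbb A$ is a finite disjoint union of *cells*. These are points or analytic submanifolds analytically diffeomorphic to open cubes, and they are semialgebraic over $\mathbb A$ ([3, Proposition 2.9.10], applied over $\mathbb A$).

Call $\xi\in\mathbb R$ *$s$-regular* if for every $\rho>0$
$$\mathrm{dist}(\xi,s^{-l}\mathbb Z)\ge s^{-l(1+\rho)}\quad\text{for all large } l.$$
Almost every real number is $s$-regular, by the Borel-Cantelli lemma. So is every rational number outside $\mathbb Z[1/s]=\bigcup_l s^{-l}\mathbb Z$. Ridout's theorem [14] implies that every irrational algebraic number is $s$-regular.

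Volumes of semialgebraic families have power-logarithmic asymptotics [5], but they need not be semialgebraic. We use an elementary substitute. Let $a=(a_1,\dots,a_n)$ have positive entries. A set $A\subseteq\mathbb R^n$ *contains an $a$-tower* if there is an open interval $I$ of length $a_1$ such that every section $A_t=\{x':(t,x')\in A\}$, $t\in I$, contains an $(a_2,\dots,a_n)$-tower. For $n=1$ the requirement is $I\subseteq A$. Let $\sigma(A)$ be the supremum of the products $a_1\cdots a_n$ over these $a$, and $0$ if there are none. By (S1), $\sigma$ is a semialgebraic function on any semialgebraic family.

LEMMA 1. *For each semialgebraic family of sets $A\subseteq X$ there is a constant $C$ such that for all integers $m\ge1$*
$$\sigma(A)\le \mathrm{vol}\,A\le C\,(m^n\sigma(A)+2^{-m}).$$

*Proof.* The first inequality follows from Fubini's theorem. Put $D=\{2^{-1},\dots,2^{-m}\}$. Let $\chi_a(A)$ be $1$ if $A$ contains an $a$-tower, and $0$ otherwise. It suffices to show that
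$$\mathrm{vol}\,A\le C\Big(2^{-m}+\sum_{a\in D^n}a_1\cdots a_n\,\chi_a(A)\Big).$$
For $n=1$, use (S2) and consider a longest component. Either it is shorter than $2^{-m}$, or it contains an open interval of at least half its length, with length in $D$.

For $n>1$, apply the induction hypothesis to the sections $A_t$ and integrate over $t$. Then apply the case $n=1$ to the sets $\{t:\chi_b(A_t)=1\}$, which form a semialgebraic family. The error terms add up to $O(2^{-m})$, because the products of the entries of the vectors $b\in D^{n-1}$ have sum at most $1$. □

### 2.2. LOCAL EXPONENTS

We now measure the difficulty of the problem near a point $p\in X$, supposing that cuts pass through $p$ in the directions of a set $J\subseteq[n]$. Let $A_J(p,r,\varepsilon,h)$ be the union of all cubes $Y\in S_\varepsilon$ of side $h$ such that
$$Y\subseteq p+[-r,r]^n,\qquad p_i\notin\mathrm{int}\,Y_i\quad(i\in J).$$
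These cubes need not belong to any grid. Put
$$M_J(p,r,\varepsilon)=\max\Big\{1,\ \sup_{h>0}h^{-n}\sigma\big(A_J(p,r,\varepsilon,h)\big)\Big\}.$$
This function is finite by (iii), and it is semialgebraic over $\mathbb A$. Lemma 1 with $m=1+\lceil n\log_2(1/h)\rceil$, together with (iii), gives for $\varepsilon\le1/2$
$$h^{-n}\,\mathrm{vol}\,A_J(p,r,\varepsilon,h)\le C\log^n(1/\varepsilon)\,M_J(p,r,\varepsilon). \tag{4}$$

By (S3), $M_J(p,r,\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{-e}$ as $\varepsilon\to0$, where $e$ lies in a fixed finite set of nonnegative rationals. This exponent is nondecreasing in $r$, so it has a constant value for all small $r$. We denote that value by $e_J(p)$. Clearly
$$J\subseteq J'\quad\text{implies}\quad e_{J'}(p)\le e_J(p). \tag{5}$$

The level sets of $e_J$ are defined by first order formulas over $\mathbb A$. By (S4) we can therefore fix a finite partition of $X$ into cells $\Gamma$ on which every $e_J$ is constant. If a coordinate is constant on a cell, its value is algebraic. For $R\subseteq\mathbb Q$, let $J_R(\Gamma)$ be the set of indices $i$ such that $x_i$ is constant on $\Gamma$ with value in $R$. Define
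$$\kappa_R=\max_\Gamma\ e_{J_R(\Gamma)}(\Gamma). \tag{6}$$
The partition does not depend on $R$ or on $s$.

### 2.3. COUNTING THE GRID CUBES

For later use, the upper bound allows the number of parts to change from level to level.

LEMMA 2. *Let $m_0=1$ and $m_{l+1}=s_lm_l$ with integers $s_l\ge2$, and put $R=\bigcup_l m_l^{-1}\mathbb Z$. The total number of cubes of the grids $m_l^{-1}\mathbb Z^n$, $l\ge0$, that belong to $S_\varepsilon$ is $O(\varepsilon^{-\kappa_R}\log^{n+1}(1/\varepsilon))$.*

*Proof.* For $p\in\Gamma$ put $J(p)=J_R(\Gamma)$, and choose $r_p>0$ with $M_{J(p)}(p,r_p,\varepsilon)=O(\varepsilon^{-\kappa_R})$. Finitely many of the open cubes $p+(-r_p/2,r_p/2)^n$ cover $X$.

For all $l$ beyond some $l_0$, each grid cube $Q$ of level $l$ lies in $p+[-r_p,r_p]^n$ for one of these finitely many $p$. Increasing $l_0$, we also have $p_i\in m_l^{-1}\mathbb Z$ for $i\in J(p)$. So if $Q\in S_\varepsilon$, then $Q\subseteq A_{J(p)}(p,r_p,\varepsilon,1/m_l)$. By (4), level $l$ contributes $O(\varepsilon^{-\kappa_R}\log^n(1/\varepsilon))$ cubes. By (iii), only $O(\log(1/\varepsilon))$ levels contribute. □

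For the lower bound we must show that many cubes of $S_\varepsilon$ fit inside slightly larger grid cubes. The idea is to let the tolerance vary. In each coordinate, a cube converging to $p$ either sweeps across many grid intervals or stays very close to $p_i$. In the second case the arithmetic of $p_i$ decides.

LEMMA 3. *Suppose that $p_i\in\mathbb Z[1/s]$ for $i\in J$, and that $p_i$ is $s$-regular for $i\notin J$. Then*
$$\liminf_{\varepsilon\to0}\frac{\log(1+N_s(\varepsilon))}{\log(1/\varepsilon)}\ge e_J(p).$$

*Proof.* We may assume that $e=e_J(p)>0$.

1\. *Shrinking the neighbourhood.* For small $r$, let $c(r)=\lim_{t\to0}t^eM_J(p,r,t)>0$. Let $t_0(r)>0$ be the supremum of those $t'<1$ for which $t^eM_J(p,r,t)\ge c(r)/2$ holds on $(0,t')$. Both functions are semialgebraic. By (S3) there is a $B\ge1$ such that both are at least $r^B$ for small $r$.

Fix a rational $\tau$ with $0<\tau B<\min\{1,e\}$. For small $t$ we have $t<t^{\tau B}\le t_0(t^\tau)$, and so
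$$M_J(p,t^\tau,t)\ge\tfrac12\,t^{-e+\tau B}>1 .$$
By (S1) there are semialgebraic functions $h(t)$ and $a(t)$ such that $A(t)=A_J(p,t^\tau,t,h(t))$ contains an $a(t)$-tower and
$$a_1(t)\cdots a_n(t)\ge\tfrac14\,t^{-e+\tau B}h(t)^n. \tag{7}$$
Since $h(t)\le2t^\tau$, the function $h(t)$ is of exact order $t^\omega$ for some $\omega>0$.

2\. *A family of arcs.* Choose the left endpoints $b_i$ of the intervals of the tower semialgebraically, and set
$$x_i(t,u)=b_i(t,x_1,\dots,x_{i-1})+a_i(t)u_i,\qquad u\in(0,1)^n .$$
The map $u\mapsto x(t,u)$ is an injection into $A(t)$. By Fubini's theorem it multiplies volumes by $a_1(t)\cdots a_n(t)$.

For each $u$ we have $|x_i(t,u)-p_i|\le t^\tau$. Hence (S3) provides $\beta\in(\mathbb Q_{>0}\cup\{\infty\})^n$ and a positive integer $K$ with the following property. For $0<t<1/K$,
$$|x_i(t,u)-p_i|\le Kt^{\beta_i},\qquad K^{-1}t^{\beta_i-1}\le|\partial_tx_i(t,u)|\le Kt^{\beta_i-1} \tag{8}$$
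if $\beta_i<\infty$, while $x_i(t,u)=p_i$ if $\beta_i=\infty$. There are countably many pairs $(\beta,K)$, and each is valid on a semialgebraic set of parameters $u$. We fix a pair that is valid on a set $U$ of positive volume.

3\. *Averaging over the tolerance.* Choose $\gamma\in(0,\omega)$, different from all $\beta_i$, with $\omega-\gamma\le\tau$. Given a small $\varepsilon$, let $\delta=s^{-l}$ satisfy $\varepsilon^\gamma\le\delta<s\varepsilon^\gamma$. Put $W=\sup_{\varepsilon\le t\le2\varepsilon}h(t)$, so that $W=O(\varepsilon^\omega)=o(\delta)$. Call $(t,u)\in[\varepsilon,2\varepsilon]\times U$ *good* if
$$\mathrm{dist}(x_i(t,u),\delta\mathbb Z)>W\quad\text{for all } i \text{ with }\beta_i<\gamma .$$
Fix $u\in U$ and such an $i$. By (8), $x_i(\cdot,u)$ is monotone on $[\varepsilon,2\varepsilon]$, and its speed is of exact order $\varepsilon^{\beta_i-1}$. As $\varepsilon^{\beta_i}/\delta\to\infty$, it meets $O(\varepsilon^{\beta_i}/\delta)$ of the intervals $[j\delta-W,j\delta+W]$. It spends time $O(W\varepsilon^{1-\beta_i})$ in each of them.

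Thus the values of $t$ that are not good have measure $O(\varepsilon W/\delta)=o(\varepsilon)$, uniformly in $u$. By Fubini's theorem there is a $t\in[\varepsilon,2\varepsilon]$ for which the good $u$ have volume at least $\mathrm{vol}(U)/2$.

4\. *Fitting into the grid.* For a good pair $(t,u)$, take one of the cubes $Y$ forming $A(t)$ that contains $x(t,u)$. We claim that no $\mathrm{int}\,Y_i$ meets $\delta\mathbb Z$. If $\beta_i<\gamma$, this follows from goodness.

If $\beta_i>\gamma$, then $Y_i$ lies within distance $O(\varepsilon^{\min\{\beta_i,\omega\}})$ of $p_i$. This distance is $o(\delta^{1+\rho})$ for some fixed $\rho>0$. For $i\notin J$, regularity shows that there is no grid point so close to $p_i$. For $i\in J$ and small $\varepsilon$, the only such grid point is $p_i$ itself, and $p_i\notin\mathrm{int}\,Y_i$. The claim follows.

Hence $Y$ lies in a grid cube of level $l$, and this cube belongs to $S_\varepsilon$ by (ii). The grid cubes of level $l$ in $S_\varepsilon$ therefore cover the images of all good $u$. By (7), with a constant $c'>0$ independent of $\varepsilon$,
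$$N_s(\varepsilon)\ge\tfrac12\,\mathrm{vol}(U)\,a_1(t)\cdots a_n(t)\,\delta^{-n}\ge c'\varepsilon^{-e+\tau B+n(\omega-\gamma)}\ge c'\varepsilon^{-e+\tau(B+n)}.$$
Since $B$ does not depend on $\tau$, we can let $\tau\to0$. □

The two bounds meet.

THEOREM 1. *For every admissible family and every $s\ge2$,*
$$1+N_s(\varepsilon)=\varepsilon^{-\kappa(s)+o(1)},\qquad \kappa(s)=\kappa_{\mathbb Z[1/s]}.$$
*There are a finite set $P$ of primes and a function $\varphi:2^P\to\mathbb Q_{\ge0}$, nonincreasing with respect to inclusion, such that*
$$\kappa(s)=\varphi(\{q\in P:\ q\mid s\}). \tag{9}$$
*In particular, the convergence exponent of every algebraic problem exists and has the form (9).*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, take a cell $\Gamma$ and put $J=J_{\mathbb Z[1/s]}(\Gamma)$. A coordinate $i\notin J$ that is constant on $\Gamma$ has an algebraic value outside $\mathbb Z[1/s]$, and this value is $s$-regular.

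A nonconstant coordinate is an analytic function on a connected manifold, so its differential is nonzero almost everywhere. The preimage of a null set is then a null set of $\Gamma$. Hence all nonconstant coordinates are $s$-regular at almost every $p\in\Gamma$. Lemma 3 at such a point gives the lower bound $e_J(\Gamma)$, and we maximize over $\Gamma$.

Let $P$ consist of the prime divisors of the reduced denominators of all rational numbers that occur as constant coordinates of cells. Such a number lies in $\mathbb Z[1/s]$ exactly when each prime of its denominator divides $s$. Now (5) and (6) give (9). The last statement follows from (3). □

REMARK. The exponent is unchanged if an iteration performs a bounded number of $s$-splits in arbitrary directions, provided that the ratios of edge lengths stay bounded. Indeed, each box that is split lies in a grid cube of comparable size, which belongs to $S_\varepsilon$. Conversely, a grid cube in $S_\varepsilon$ lies in a smallest box of the tree, which has comparable size and must be split. This covers double and triple bisection of longest edges, which therefore have exponent $\kappa(2)$. After rescaling, it also covers any starting box with algebraic vertices.

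## 3. The Choice of the Number of Parts

From now until the end of Section 3, $S_\varepsilon$ is the family (2).

### 3.1. GENERAL INCLUSION FUNCTIONS

We first show that Theorem 1 lists all the constraints.

THEOREM 2. *A function $\kappa:\{2,3,\dots\}\to\mathbb R$ is the convergence exponent of an algebraic problem, in some dimension, if and only if it has the form (9). The inclusion function can be taken to be the natural extension of a formula in $+,-,\times,|\cdot|,\max$ with integer constants.*

*Proof.* Let $P$ and $\varphi$ be given. For $T\subseteq P$ put $\lambda(T)=\varphi(P\setminus T)$, which is nondecreasing in $T$. Choose a positive integer $d$ such that $\nu_T=d/\lambda(T)$ is an integer $\ge3$ whenever $\lambda(T)>0$.

The variables are $z$, $x_q$ for $q\in P$, and $d$ further variables on which $f$ does not depend. With the expressions $u_q=qx_q-1$ and $u_0=z-z$, let
$$f=z+\sum_{q\in P}|u_q|+\sum_{T:\,\lambda(T)>0}z^{\nu_T-2}\cdot\max_{q\in T\cup\{0\}}(u_q\cdot u_q).$$
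Then $f^*=0$.

Consider a grid cube $Q$ of side $\delta=s^{-l}<2^{-|P|}$. The enclosure of $u_0\cdot u_0$ is $[-\delta^2,\delta^2]$, so the last sum has lower bound at least $-2^{|P|}\delta^2>-\delta$. The endpoints of the enclosures of $z$ and $u_q$ are multiples of $\delta$. Therefore $\mathrm{lb}F(Q)>0$ unless the $z$-edge is $[0,\delta]$ and each $x_q$-edge contains $1/q$. The number of cubes satisfying these conditions is between $\delta^{-d}$ and $2^{|P|}\delta^{-d}$.

On such a cube, $\mathrm{lb}(u_q\cdot u_q)=0$ if $q\mid s$, and $\mathrm{lb}(u_q\cdot u_q)\le-\delta^2$ if $q\nmid s$. With $T_s=\{q\in P:q\nmid s\}$, we obtain
$$\mathrm{lb}F(Q)=-\sum_{T\subseteq T_s,\ \lambda(T)>0}\delta^{\nu_T}.$$
If $\lambda(T_s)=0$, the sum is empty and $N_s(\varepsilon)$ is bounded. Otherwise the smallest exponent in it is $\nu_{T_s}$, and $N_s(\varepsilon)$ is of exact order $\varepsilon^{-d/\nu_{T_s}}$. In both cases $\kappa(s)=\lambda(T_s)$, which is (9). □

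In a fixed dimension, the effect of $s$ is limited.

THEOREM 3. *For an algebraic problem in dimension $n$ and all $s,s'\ge2$,*
$$\kappa(s)\le\max\{\kappa(s'),\,(n-1)/\alpha\}.$$
*Thus $\kappa$ is constant if $n=1$, or if one of its values exceeds $(n-1)/\alpha$. For $\alpha=2$ the number $(n-1)/\alpha$ cannot be lowered.*

*Proof.* A cube that contributes to $A_\emptyset(p,r,\varepsilon,h)$ but not to $A_J(p,r,\varepsilon,h)$ lies in one of the slabs $|x_i-p_i|\le h$. Hence
$$h^{-n}\sigma(A_\emptyset)\le h^{-n}\mathrm{vol}\,A_J+2nh^{1-n}.$$
By (4) and (iii), $e_\emptyset(p)\le\max\{e_J(p),(n-1)/\alpha\}$ for every $J$. The inequality now follows from (5) and (6).

For sharpness, take the 2-convergent natural extension of $(3x_1-1)\cdot(3x_1-1)$ on $[0,1]^n$. Here $\kappa(3)=0$. The dyadic level of side $\delta$ has $\delta^{1-n}$ cubes with lower bound $-2\delta^2$, and no other negative lower bounds. So $\kappa(2)=(n-1)/2$. □

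### 3.2. POLYNOMIALS

By Theorem 2 there is a problem with $\kappa(2)=\kappa(3)=0$ and $\kappa(5)=1$, on which either of two primes removes the difficulty. This cannot happen when the formula uses only $+,-,\times$. The reason is the following property of *multiaffine* polynomials, that is, polynomials of degree at most one in each variable.

LEMMA 4. *Let $g$ be multiaffine in $\mu\ge1$ variables, let $z\in[-h,h]^\mu$, and put $K=2\mu3^\mu+1$. There is a point $z'$ with $g(z')\le g(z)$ that has one coordinate in $[-Kh,Kh]$ and all the others in $[0,h]$.*

*Proof.* Let $G$ be the largest value of $|\partial_jg|$ on $[-h,h]^\mu$, over all $j$. The maximum modulus of an affine function on $[-h,h]$ is at most three times its maximum modulus on $[0,h]$. Applying this in each variable, we find $j$ and $v\in[0,h]^\mu$ with $|\partial_jg(v)|\ge3^{-\mu}G$.

We have $g(v)\le g(z)+2\mu hG$. Since $g$ is affine in the $j$th variable, moving $v_j$ by $2\mu3^\mu h$ in the descending direction lowers $g$ by at least $2\mu hG$. □

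THEOREM 4. *A function $\kappa$ is the convergence exponent of the natural interval extension of a formula in $+,-,\times$ with algebraic constants, in some dimension, if and only if*
$$\kappa(s)=\max\big(\{\lambda_0\}\cup\{\lambda_q:\ q\in P,\ q\nmid s\}\big) \tag{10}$$
*for a finite set $P$ of primes and nonnegative rationals $\lambda_0$, $\lambda_q$. Integer constants suffice to realize every such function.*

*Proof.* 1. *Necessity.* Replace each occurrence of a variable in the formula by a new variable. This gives a multiaffine polynomial $g$. Interval evaluation is exact when no variable is repeated [12]. Thus $F(Y)$ is the range of $g$ as each occurrence of $x_i$ runs independently over $Y_i$. Let $K$ be the constant of Lemma 4 for the total number of occurrences.

We claim that for $J\ne[n]$
$$e_J(p)=\max_{i\notin J}e_{[n]\setminus\{i\}}(p). \tag{11}$$
The inequality $\ge$ is (5). For the other one, let $r$ be small, depending on $p$ and $K$. Let $Y$ be one of the cubes forming $A_J(p,r,\varepsilon,h)$, and put $I=\{i:p_i\in\mathrm{int}\,Y_i\}$. This set is disjoint from $J$.

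Suppose that $I\neq\emptyset$. Take a point at which $g$ attains $\mathrm{lb}F(Y)$, and freeze the occurrences of the variables outside $I$. Apply Lemma 4 to the remaining occurrences, measuring those of $x_j$ from $p_j$. We obtain an index $i\in I$ such that the box with edges
$$Y'_i=[p_i-Kh,\,p_i+Kh],\qquad Y'_j=[p_j,\,p_j+h]\ \ (j\in I\setminus\{i\}),\qquad Y'_j=Y_j\ \ (j\notin I)$$
satisfies $\mathrm{lb}F(Y')\le\mathrm{lb}F(Y)$. (If no variable from $I$ occurs, any $i\in I$ will do.) If $I=\emptyset$, take $Y'=Y$ and any $i\notin J$.

Prolong each edge of length $h$ of $Y'$ away from the corresponding coordinate of $p$, to obtain a cube $Y''$ of side $2Kh$. As $h\le2r$ and $r$ is small, $Y''\subseteq X$. So $Y''$ is one of the cubes forming $A_{[n]\setminus\{i\}}(p,5Kr,\varepsilon,2Kh)$, and it meets $Y$.

For each $i$, choose a maximal disjoint subfamily of the cubes $Y''$ obtained in this way. The concentric fivefold enlargements of the chosen cubes cover all the cubes $Y$. Hence
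$$\mathrm{vol}\,A_J(p,r,\varepsilon,h)\le5^n\sum_{i\notin J}\mathrm{vol}\,A_{[n]\setminus\{i\}}(p,5Kr,\varepsilon,2Kh).$$
Together with (4), this proves (11).

By (5), (6) and (11), $\kappa(s)$ is the largest of the numbers $e_{[n]}(\Gamma)$ and of those $e_{[n]\setminus\{i\}}(\Gamma)$ for which $i\notin J_{\mathbb Z[1/s]}(\Gamma)$. If $x_i$ is not a rational constant on $\Gamma$, this condition holds for every $s$. Otherwise it holds exactly when some prime of the denominator fails to divide $s$. Collecting the terms by primes gives (10).

2\. *Sufficiency.* Choose a positive integer $d$ such that $\nu_q=d/\lambda_q$ is an integer $\ge3$ for every $q\in P\cup\{0\}$ with $\lambda_q>0$. Use variables $z$, $x$ and $d$ further variables on which $f$ does not depend. Put $u_q=qx-1$ for $q\in P$, put $u_0=2x\cdot x-1$, and let
$$f=z+\sum_{q:\,\lambda_q>0}z^{\nu_q-2}\cdot(u_q\cdot u_q).$$
Then $f^*=0$. Each $u_q$ is evaluated exactly on subintervals of $[0,1]$, where it has the single simple zero $\xi_q=1/q$, or $\xi_0=1/\sqrt2$.

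For small $\delta=s^{-l}$, a grid cube can have a negative lower bound only if its $z$-edge is $[0,\delta]$ and some $\xi_q$ is interior to its $x$-edge. Such an edge exists exactly when $q=0$ or $q\nmid s$. In these cases $\xi_q$ is $s$-regular, so $\mathrm{lb}(u_q\cdot u_q)=-\delta^{2+o(1)}$ on that edge. Each such $q$ with $\lambda_q>0$ thus contributes $\delta^{-d}$ cubes with lower bound $-\delta^{\nu_q+o(1)}$. Summing over the levels gives (10). □

COROLLARY. *For the problems of Theorem 4, the values of $s$ that minimize $\kappa(s)$ are exactly the multiples of one squarefree number (possibly $1$). Moreover,*
$$\max_s\kappa(s)=\max\{\kappa(2),\kappa(3)\}.$$

*Proof.* The squarefree number is the product of the primes $q$ with $\lambda_q>\lambda_0$. The second statement holds because no prime divides both $2$ and $3$. □

### 3.3. VARIABLE MULTISPLITTING

The best $s$ depends on the problem, and Theorem 4 shows that any prime may be needed. It is nevertheless unnecessary to find it. Let the algorithm use $s_l$ parts for the splits of level $l$, and put $\kappa_*=\min_s\kappa(s)$.

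THEOREM 5. *Let $s_0,s_1,\dots$ be integers with $2\le s_l=O(l+1)$.*

*1. If every prime divides infinitely many $s_l$, as for $s_l=l+2$, then on every algebraic problem accuracy $\varepsilon$ is reached with*
$$O\big(\varepsilon^{-\kappa_*}\log^{2n+1}(1/\varepsilon)\big)$$
*evaluations of $F$.*

*2. Otherwise there is a polynomial problem in two variables on which the sequence needs at least $\varepsilon^{-1/2+o(1)}$ iterations, while a suitable fixed $s$ needs a bounded number.*

*Proof.* 1. In Lemma 2 we have $R=\mathbb Q$. By (5) and (6), $\kappa_{\mathbb Q}\le\kappa(s)$ for all $s$. Equality holds when all primes of $P$ divide $s$, so $\kappa_{\mathbb Q}=\kappa_*$. Each grid cube of level $l$ in $S_\varepsilon$ accounts for at most $s_l+\dots+s_l^n\le2s_l^n$ evaluations. Since $l=O(\log(1/\varepsilon))$, the bound follows.

2\. Let the prime $q$ divide only finitely many $s_l$. Then some power $b$ of $q$ divides none of the $m_l=s_0\cdots s_{l-1}$. Take the natural extension of $(bx_1-1)\cdot(bx_1-1)$ on $[0,1]^2$. With $s=b$, all lower bounds are exact after the first level.

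With the given sequence, level $l$ has $m_l$ cubes whose lower bound is at most $-m_l^{-2}$. The last level with $m_l^{-2}>\varepsilon$ satisfies $m_l\ge\varepsilon^{-1/2}/s_l$, and $s_l=O(\log(1/\varepsilon))$. □

### 3.4. THE ROLE OF THE ASSUMPTIONS

Without isotonicity, bisection and 4-splitting can have different exponents. Take $n=2$ and $f=0$. Let $F(Y)=[-w(Y)^2,0]$ if the point $1/3$ divides $Y_1$ in the ratio $1:2$, and let $F(Y)=[0,0]$ otherwise. Bisection reaches the exact bound as soon as $[0,1]$ has been halved in the first coordinate. Under 4-splitting the ratio $1:2$ recurs on every level. Thus $\kappa(2)=0$ and $\kappa(4)=1/2$.

The use of Ridout's theorem is also unavoidable.

PROPOSITION. *Let $\xi\in(0,1)\setminus\mathbb Z[1/s]$ be real, and let $F$ be the natural extension of $(x_1-\xi)\cdot(x_1-\xi)$ on $[0,1]^2$. The exponent $\kappa(s)$ exists if and only if $\xi$ is $s$-regular.*

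*Proof.* Put $\delta=s^{-l}$ and $d_l=\mathrm{dist}(\xi,\delta\mathbb Z)$. Level $l$ has exactly $s^l$ cubes with a negative lower bound. This bound is $-D_l$, where $D_l$ is nonincreasing and $\delta d_l/2\le D_l\le\delta d_l$. So $N_s(\varepsilon)$ is of order $s^l$ for the last $l$ with $D_l>\varepsilon$.

If $d_l<\delta/(2s)$, then $d_{l+1}=d_l$. Since $0<d_l\to0$, we must have $d_l\ge\delta/(2s)$ infinitely often. The upper limit of $\log(1+N_s(\varepsilon))/\log(1/\varepsilon)$ is therefore $1/2$.

If $\xi$ is $s$-regular, then $D_l=\delta^{2+o(1)}$ and the limit exists. If instead $d_l<\delta^{1+\rho}$ infinitely often for some $\rho>0$, then $N_s(\varepsilon)=O(\varepsilon^{-1/(2+\rho)})$ along the corresponding values $\varepsilon=\delta^{2+\rho}$. □

In particular, there is no exponent for the transcendental coefficient $\xi=\sum_{j\ge1}s^{-j!}$.

## 4. The Accelerating Devices

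Call a rejection test *admissible* if it has the following three properties:

* the set of rejected boxes is semialgebraic over $\mathbb A$;
* every subbox of a rejected box is rejected;
* no box containing a global minimizer is rejected.

For an algebraic problem, the cut-off test $\mathrm{lb}F(Y)>f^*$ with the exact minimum is admissible. So are the monotonicity and concavity tests, if the derivative enclosures are isotone and semialgebraic over $\mathbb A$, and boxes touching the relevant faces of $X$ are retained. Combinations of admissible tests are admissible.

Removing the rejected boxes from (2) leaves an admissible family. Hence Theorem 1 and the first part of Theorem 5 also hold for the accelerated algorithm, with its own exponents.

We finally turn to the survival rate considered in [7]. Let $H_s(l)\ge1$ be the number of grid cubes of level $l$ that are not rejected. The proportion of cubes surviving the passage to the next level is
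$$\eta_l=\frac{H_s(l+1)}{s^nH_s(l)} .$$

THEOREM 6. *For every admissible test there is a function $\theta(s)$ of the form (9) such that*
$$\lim_{l\to\infty}(\eta_0\eta_1\cdots\eta_{l-1})^{1/l}=s^{\theta(s)-n}.$$

*Proof.* The unrejected boxes with $w(Y)\ge\varepsilon$ form an admissible family. Theorem 1 with $\varepsilon=s^{-l}$ gives
$$H_s(0)+\dots+H_s(l)=s^{l\theta+o(l)},$$
where $\theta=\theta(s)$ has the form (9). It remains to prove that $H_s(l)\ge s^{l\theta-o(l)}$. This is clear if $\theta=0$.

Let $\theta>0$ and fix $\tau>0$. For large $l$, the sum of $H_s(j)$ over $l<j\le(1+\tau)l$ is at least $s^{l\theta}$. Each term is at most $s^{n\tau l}H_s(l)$, because the ancestors of an unrejected cube are unrejected. Hence $H_s(l)\ge s^{l(\theta-n\tau)}/(\tau l)$. Let $\tau\to0$, and use $\eta_0\cdots\eta_{l-1}=s^{-nl}H_s(l)$. □

The theorem concerns the geometric mean. It does not assert that the individual $\eta_l$ converge.

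## 5. Summary and Conclusions

For algebraic problems, the convergence exponent of multisplitting is governed by the prime divisors of $s$ and not by its size. The possible exponent functions are exactly those in (9). For natural extensions of formulas in $+,-,\times$, they are exactly those in (10). Multiple bisection of longest edges never changes the exponent, whereas one new prime can turn a power of $1/\varepsilon$ into a constant. Cutting into $l+2$ parts on level $l$ attains the best exponent of all fixed $s$ without any knowledge of the problem.

These results are asymptotic. The $o(1)$ terms rest on Ridout's theorem, which is ineffective, so they do not say at which tolerance one value of $s$ overtakes another. The dimension in the constructions of Theorems 2 and 4 depends on the prescribed exponents. A full classification in a fixed dimension $n\ge2$ remains open.
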